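# How many covariates can current status data support? A tail criterion on the inspection time

Claude

*Autonomous unpublished manuscript*

**Summary.** The oracle property of penalized likelihood for current status regression has been obtained under the condition $p_n^3/n\to0$. This paper asks how the distribution of the inspection time determines the dimension that any estimator can accommodate. We study the linear model with a bounded linear predictor, bounded and well-conditioned covariates of known distribution, and a known, light-tailed, infinitely divisible error distribution with a regular density. The inspection density $h$ is unknown and Lipschitz. If the tail probability of the response at $z$ is at most a multiple of $(1+|z|)h(z)$, we construct an estimator that attains the Fisher information bound for every contrast whenever $p_n/n\to0$. For normal and logistic errors, this range cannot be enlarged, and the tail condition is necessary provided that the relevant tail ratios have limits. When exactly one tail is of the critical order, we find the exact value of $p_n/n$ at which root-$n$ estimation breaks down. The negative results concern the least favorable covariate distribution.

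**Key words:** Current status data; Diverging dimension; Inspection time; Oracle property; Stein identity.

## 1 Introduction

With current status data, one learns only whether an event has occurred before a random inspection time. Tian, Wang and Song (2014) studied such data under the model $Y=g(\beta^\top X)+\varepsilon$ with $p_n$ covariates. They obtained the oracle property of the SCAD estimator under $p_n^3/n\to0$, improving the condition $p_n^5/n\to0$ of Fan and Peng (2004). They assumed that the distribution of $X$ is known and that the inspection time is a continuous variable independent of $X$. Neither assumption enters their estimator, since both distributions factor out of the likelihood. It is natural to ask what these assumptions are worth. For which inspection distributions can the oracle limit be kept throughout the range $p_n=o(n)$?

The obstacle is bias, and much work has been devoted to it. Maximum likelihood generally needs $p_n^2/n\to0$ (Portnoy, 1988; He and Shao, 2000). The jackknife reaches $p_n^{3/2}/n\to0$ up to logarithms (Lin et al., 2024). Corrections of higher order reach any fixed power of $n$ below one (Koltchinskii, 2022; Bonhomme et al., 2024). Chang and Kuchibhotla (2026) reached $p_n\log^2n=o(n)$ for projection parameters, and Beyhum et al. (2026) obtained a bias that is exponentially small in the length of a panel. Several of these methods need no knowledge of the covariate distribution, but none gives efficiency in binary regression for all $p_n=o(n)$. Chen et al. (2024) obtained root-$n$ estimators for $p_n\asymp n$ with Gaussian covariates, or under related conditions on the covariates and coefficients.

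Our question is also related to the special regressor method of Lewbel (2000), which replaces $Y$ by an unbiased synthetic response. That method is generally inefficient when the error distribution is known. Moreover, its variance is finite only if the ratio $\rho(z)$ of the response tail to the inspection density is integrable; see Khan and Tamer (2010) for the role of such conditions.

We show that the decisive condition is much weaker than integrability. It is
$$\rho(z)=O(|z|).\tag{1.1}$$
Under (1.1) and the assumptions listed in the Summary, the efficient normal limit is attainable in the linear model for all $p_n=o(n)$. No sparsity is needed, no logarithm is lost, and the coordinates of $X$ may be arbitrarily dependent. Conversely, let the error be normal or logistic and let $\rho(z)/|z|\to\infty$ in one tail. Then, for some covariate distributions with $p_n=o(n)$, no estimator of the first coefficient is even root-$n$ consistent. Tian et al. (2014) simulated four combinations of link, error distribution and inspection distribution. Exactly one of them lies on the favorable side.

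Section 2 describes the model and the estimators. Section 3 states their asymptotic properties and the lower bounds. Examples are given in Section 4 and a discussion in Section 5. The Appendix contains the proofs.

## 2 Model and estimation procedure

### 2.1 Regression model with current status data

We observe $n$ independent copies of $(\delta,X,Z)$, where
$$Y=g(\beta^\top X)+\varepsilon,\qquad \delta=1(Y\le Z),\tag{2.1}$$
and $X\in\mathbb R^{p_n}$, $Z$ and $\varepsilon$ are independent. The distribution of $X$ is known and may be discrete. The error has a known distribution function $F=1-\bar F$, density $f$ and characteristic function $\phi$. The density $h$ of $Z$ is unknown. For a known $B>0$, the parameter space is
$$\Theta_n=\{\beta:|\beta^\top X|\le B\text{ almost surely}\}.$$
The quantities $F$, $h$ and $B$ do not depend on $n$. Unless stated otherwise, $g$ is the identity.

Let $\Sigma_n=E(XX^\top)$ be nonsingular, and put
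$$\kappa_n=n^{-1}\operatorname{ess\,sup}X^\top\Sigma_n^{-1}X.$$
If the covariates are uniformly bounded and $\lambda_{\min}(\Sigma_n)$ is bounded away from zero, then $\kappa_n\asymp p_n/n$. In constructing the estimators we change coordinates so that $\Sigma_n=\mathbf I$, and transform back afterwards.

With $w=f/(F\bar F)$, the Fisher information matrix is
$$I_n(\beta)=E\{\iota(\beta^\top X)XX^\top\},\qquad \iota(\eta)=\int h(z)w(z-\eta)f(z-\eta)\,dz.$$
Finally, define
$$q(z)=\begin{cases}\bar F(z-B),&z\ge0,\\ F(z+B),&z<0,\end{cases}\qquad \rho(z)=\frac{q(z)}{h(z)}\in(0,\infty].$$
Given $X$ and $Z$, the probability that $\delta\ne1(Z\ge0)$ is at most $q(Z)$.

### 2.2 Estimation of moments of the unobserved response

Put $z_0=0$ and $z_{j+1}=z_j+n^{-0.9}/q(z_j)$ as long as $q(z_j)\ge n^{-0.8}$. Proceed in the same way to the left of zero, starting with $q(0-)$. The resulting half-open intervals are called cells.

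Consider a subsample $S$ of size $N$, in which $N_c$ inspection times fall in the cell $c$. For a function $a$, put $\Omega a(z)=(N/N_c)\int_ca$ if $z\in c$ and $N_c>0$. Put $\Omega a(z)=0$ otherwise. The identity
$$u(x,y)=u(x,0)+\int\partial_yu(x,z)\{1(z\ge0)-1(y\le z)\}\,dz$$
suggests estimating $Eu(X,Y)$ by
$$\hat E_S[u(X,Y)]=Eu(X,0)+\frac1N\sum_{i\in S}\Omega\{\partial_yu(X_i,\cdot)\}(Z_i)\,\{1(Z_i\ge0)-\delta_i\}.\tag{2.2}$$
The first term is known. This is a grouped version of the ordered data estimator of Lewbel and Schennach (2007).

### 2.3 An initial estimator

Suppose that $\varepsilon$ is infinitely divisible with mean zero and variance $\sigma^2$. Kolmogorov's representation states that $\log\phi(s)=\sigma^2E\{(e^{isV}-1-isV)/V^2\}$ for some random variable $V$. Let $\xi$ be the product of $V$ and an independent uniform variable on $[0,1]$, taken independent of $\varepsilon$. Then $\phi'(s)=-\sigma^2s\,\phi(s)Ee^{is\xi}$. For a smooth $\chi$ of compact support, Fourier inversion gives the known Stein identity $E\{\varepsilon\chi(\varepsilon)\}=\sigma^2E\chi'(\varepsilon+\xi)$; see Arras and Houdré (2019). Hence $\psi(y)=y\chi(y)-\sigma^2E\chi'(y+\xi)$ satisfies
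$$E\{X\psi(Y)\}=E\{XX^\top\chi(Y)\}\,\beta.\tag{2.3}$$
This equation is exactly linear in $\beta$. We shall use it on many scales.

Fix $\gamma\in(0,1/2)$ and $L_0\ge1$. Choose a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one near $[-1,1]$, has support in $(-e^\gamma,e^\gamma)$, and satisfies
$$\int_1^{e^\gamma}\chi'(z)^2z\,dz\le(1+\gamma)/\gamma.\tag{2.4}$$
Such a function is obtained by approximating $1-\gamma^{-1}\log z$. Let $L_k=L_0e^{k\gamma}$ and $\chi_k(y)=\chi(y/L_k)$, and let $\psi_k$ correspond to $\chi_k$.

Split the sample into parts $S'$ and $S''$ in the proportions $\gamma$ and $1-\gamma$, and compute
$$\hat b_k=\hat E_{S'}[X\psi_k(Y)],\qquad \hat M_k=\hat E_{S''}[XX^\top\chi_k(Y)].$$
With $K=\lceil\gamma^{-1}\log n\rceil$ and $\beta^{(K+1)}=0$, iterate
$$\beta^{(k)}=\beta^{(k+1)}+2\gamma\{\hat b_k-\hat M_k\beta^{(k+1)}\},\qquad k=K,\dots,0.\tag{2.5}$$
The initial estimator is $\tilde\beta=\beta^{(0)}$.

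Products of independently estimated matrices are a familiar means of removing bias (Robins et al., 2008). The new point is that different $\hat M_k$ use disjoint ranges of inspection times. Thus (2.5) takes of order $\log n$ conditionally independent steps without a further division of the sample.

### 2.4 The efficient estimator and variable selection

Let $\pi_n=\max(\kappa_n,1/\log n)^{1/3}$. Split the sample into $S_1$ and $S_2$, each of size $\lceil n\pi_n\rceil$, and a remainder $S_3$ of size $N$. Compute initial estimators $\tilde\beta_1$ and $\tilde\beta_2$ from $S_1$ and $S_2$, using
$$\gamma=0.1,\qquad \Pr(|\varepsilon|>L_0-B)\le0.1.\tag{2.6}$$
Let $\tau(x)$ be $\tilde\beta_1^\top x$ truncated to $[-B,B]$.

Let $\mathcal K$ be a real kernel with integral one whose Fourier transform is smooth and compactly supported. Write $\mathcal K_b=b^{-1}\mathcal K(\cdot/b)$. For $|t|\le B$, define
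$$w_{R,t}(z)=w(z-t)\min\{1,(R+1-|z|)_+\},\qquad a_t(z)=\frac1n\sum_{i=1}^n\mathcal K_b(z-Z_i)w_{R,t}(Z_i).$$
The tuning parameters $R\to\infty$ and $b\to0$ are specified in Lemma A.2 and do not depend on $h$. Write $a_t(z)=\int\hat a_t(s)e^{isz}ds$, and put
$$\omega_t(y)=\int_0^1\!\!\int\hat a_t(s)\frac{\phi(s)}{\phi(us)}e^{is\{t+u(y-t)\}}\,ds\,du,\qquad j(t)=\int a_t(z)f(z-t)\,dz.$$
Let $E_X$ denote integration over a new copy of $X$. Our estimator is
$$\hat\beta=\tilde\beta_2+\tilde J^{-1}(\hat U-\hat V),\tag{2.7}$$
where $\tilde J=E_X\{j(\tau(X))XX^\top\}$ and
$$\hat U=\frac1N\sum_{i\in S_3}X_i\,\Omega a_{\tau(X_i)}(Z_i)\{F(Z_i-\tau(X_i))-\delta_i\},$$
$$\hat V=\hat E_{S_3}\big[X\{\tilde\beta_2^\top X-\tau(X)\}\,\omega_{\tau(X)}(Y)\big].$$
If $\tilde J$ is singular, put $\hat\beta=\tilde\beta_2$. The term $\hat U$ approximates the score, and $\hat V$ removes the effect of its nonlinearity.

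For variable selection, let $\mathcal C$ index the $d_n$ coefficients that are subject to selection, possibly all $p_n$ of them. Compute $\tilde\beta$ from the full sample with (2.6). Delete the variables in $\mathcal C$ whose estimated coefficients, in the original coordinates, are below $\lambda_n$ in absolute value. Then apply (2.7) to the remaining variables.

## 3 Asymptotic properties and lower bounds

The positive results require two conditions.

**(A1)** The error is infinitely divisible, $E\varepsilon=0$, and $Ee^{c|\varepsilon|}<\infty$ for some $c>0$. The density $f$ is positive and Lipschitz, and $w\le C\log\{1/(F\bar F)\}$.

**(A2)** The density $h$ is Lipschitz, and $\rho(z)\le C(1+|z|)$ for all $z$.

Condition (A1) holds for the normal, logistic and centered extreme value distributions. Define
$$A=\limsup_{z\to\infty}\frac{\rho(z)+\rho(-z)}z,\qquad A_\pm=\liminf_{z\to\infty}\frac{\rho(\pm z)}z.$$
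In the next two theorems, $g$ is the identity, and $\beta\in\Theta_n$ and the unit vector $\alpha$ may vary arbitrarily with $n$.

**Theorem 3.1 (Rate of convergence).** *Suppose that (A1) and (A2) hold, $\kappa=\limsup\kappa_n<\infty$, and $2A\kappa<1$. If $\gamma$ is small enough and then $L_0$ is large enough,*
$$\sqrt n\,\alpha^\top\Sigma_n^{1/2}(\tilde\beta-\beta)=O_P(1),\qquad \|\Sigma_n^{1/2}(\tilde\beta-\beta)\|=O_P(\sqrt{p_n/n}).$$
*If $\kappa=0$, the choice (2.6) suffices.*

**Remark 3.1** If $\rho(z)=o(|z|)$, then $A=0$. Every standardized contrast can then be estimated at the root-$n$ rate whenever $\kappa_n$ is bounded, even if $p_n>n$.

**Theorem 3.2 (Oracle property).** *Suppose that (A1) and (A2) hold and $\kappa_n\to0$.*

*(1) Asymptotic normality:*
$$\sqrt n\,\alpha^\top I_n^{1/2}(\beta)(\hat\beta-\beta)\xrightarrow{D}N(0,1).\tag{3.1}$$

*(2) Sparsity: suppose also that $\lambda_{\min}(\Sigma_n)$ is bounded away from zero, that $\sqrt{d_n/n}/\lambda_n\to0$, and that the nonzero coefficients in $\mathcal C$ are at least $2\lambda_n$ in absolute value. With probability tending to one, exactly the zero coefficients in $\mathcal C$ are deleted. The refitted estimator satisfies (3.1) with the information matrix of the reduced model.*

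**Remark 3.2** For bounded, well-conditioned covariates, the condition $\kappa_n\to0$ is simply $p_n/n\to0$. The proof also shows that $\tilde J^{-1}/n$ gives a consistent standard error for each contrast.

For the lower bounds, let $p_n$ be a power of two. Let $X$ be uniform on the rows $x_1,\dots,x_{p_n}$ of a Hadamard matrix whose first column consists of ones. Then all covariates equal $\pm1$, $\Sigma_n=\mathbf I$ and $\kappa_n=p_n/n$. We write $\beta_1$ for the first coefficient.

**Theorem 3.3 (Lower bounds).** *Let $F$ be standard normal or standard logistic, let $h$ be any density, and let $X$ be as above. Estimators may use $h$. In (1) and (2), $n$ runs through a sequence along which $p_n/n\to\kappa\in(0,\infty)$.*

*(1) For the identity link, no estimator satisfies (3.1) for all sequences of $\beta\in\Theta_n$ and $\alpha$.*

*(2) Suppose that $g$ is the identity and $2\kappa\max(A_+,A_-)>1$, or that $g=\exp$. Then, for every $L>0$,*
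$$\liminf_n\ \inf_T\ \sup_{\beta\in\Theta_n}\Pr(\sqrt n\,|T-\beta_1|>L)\ge\tfrac12,\tag{3.2}$$
*where the infimum is over all estimators.*

*(3) Suppose that $g$ is the identity and $\max(A_+,A_-)=\infty$, or that $g=\exp$. Then there is a sequence $(n,p_n)$ with $p_n/n\to0$ along which (3.2) holds for every $L$.*

Combining the three theorems answers our question.

**Corollary 3.1 (Tail criterion).** *Let $g$ be the identity, $F$ standard normal or standard logistic, and $h$ positive and Lipschitz. Suppose that $\rho(\pm z)/z$ converge to $A_\pm\in[0,\infty]$ as $z\to\infty$.*

*(1) The limit (3.1) is attainable for every sequence of known covariate distributions with $\kappa_n\to0$ if and only if $A_+$ and $A_-$ are finite.*

*(2) Suppose that one limit is zero and the other is $A\in(0,\infty)$. Root-$n$ estimation of all standardized contrasts is possible for every such sequence with $\kappa_n\to\kappa<1/(2A)$. For each $\kappa>1/(2A)$, it is impossible for some sequence with $\kappa_n\to\kappa$.*

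## 4 Examples

**Example 1.** Let the error be standard logistic, and let $Z$ be logistic with location $\mu$ and scale $s$. The ratio $\rho$ is bounded if $s\ge1$ and grows exponentially if $s<1$. So the oracle limit is attainable throughout the range $\kappa_n\to0$ exactly when $s\ge1$. The case $s=1$ was simulated by Tian et al. (2014). There $\rho$ has positive limits in both tails, so the synthetic response has infinite variance, and yet Theorem 3.2 applies.

**Example 2.** Let the error be standard normal and $Z\sim N(\mu,s^2)$. Then $A=0$ for $s>1$ and $A_\pm=\infty$ for $s<1$. For $s=1$, we have $\rho(\pm z)\asymp z^{-1}e^{(B\mp\mu)z}$, and at least one exponent is positive. The criterion is therefore $s>1$. The case $s=1$, also simulated by Tian et al. (2014), fails it. Their other two models have $g=\exp$ and fail by Theorem 3.3(3). These are statements about the worst covariate distribution, and they do not conflict with the numerical results of that paper.

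**Example 3.** Let the error be standard normal or standard logistic, and let $h(z)=c\,q(z)/(1+z_+)$, where $c$ is the normalizing constant. Then $A_-=0$ and $A_+=1/c$. For the Hadamard covariates, root-$n$ estimation of $\beta_1$ is possible if $\lim p_n/n<c/2$ and impossible if the limit is finite and exceeds $c/2$.

## 5 Discussion

The Fisher information depends very little on the tails of the inspection distribution. Nevertheless, these tails decide whether the information bound can be attained for all $p_n=o(n)$. Rare early and late inspections supply the independent steps in (2.5) that remove the bias.

Our positive results use the known covariate distribution and the bound on the linear predictor. The first assumption is made by Tian et al. (2014), but the second is not. We do not know whether (1.1) remains sufficient when the covariate distribution is unknown. When both tails are of the critical order, our bounds on the critical value of $p_n/n$ differ by a factor of at most two. The tuning parameters were chosen for the proofs, and we have not studied finite sample performance.

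## A Appendix

Constants $C$ may depend on $F$, $h$, $B$ and the fixed tuning choices. They do not depend on $n$, $R$, $\beta$ or the distribution of $X$. We write $\|a\|_*^2=\int a(z)^2(1+|z|)\,dz$. The symbols $E_0$ and $\operatorname{Var}_0$ refer to the conditional distribution given $Z_1,\dots,Z_n$. Under this distribution the observations are independent, and each $X_i$ keeps its original law.

We first record the properties of the weights.

**Lemma A.1** *Assume (A1), (A2) and $n/\log n\le N\le n$. There is an event, determined by the inspection times and of probability tending to one, on which the following statements hold. For every cell, $|N\Pr(Z\in c)/N_c-1|\le n^{-0.01}$. For all bounded measurable $a$ and all $|\eta|\le B$, with $e_\eta(z)=1(z\ge0)-F(z-\eta)$,*
$$\Big|\frac1N\sum_{i\in S}\Omega a(Z_i)e_\eta(Z_i)-\int ae_\eta\Big|\le Cn^{-3/4}\|a\|_\infty,\tag{A.1}$$
$$\frac1N\sum_{i\in S}\{\Omega a(Z_i)\}^2q(Z_i)\le\{1+o(1)\}\int a^2\rho,\tag{A.2}$$
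*where the $o(1)$ term does not depend on $a$.*

**Proof.** The cells have lengths between $n^{-0.9}$ and $n^{-0.1}$. By the exponential moment, they lie in $[-C\log n,C\log n]$. On either half-line, (A1) shows that $G=1+\log(1/q)$ satisfies $|G'|\le CG$. Thus $G$ varies by $O(n^{-0.1}\log n)$ within a cell, and $\sup_cq/\inf_cq\to1$ uniformly over the cells.

Condition (A2) now gives $P_c=\Pr(Z\in c)\ge n^{-0.9}/(C\log n)$. Hence $NP_c\ge n^{0.1}/(C\log^2n)$, and the first statement follows from Chernoff's inequality and a union bound. Inequality (A.2) follows from it and from $(\int_ca)^2\le P_c\int_ca^2/h$.

To prove (A.1), first replace $e_\eta(z)$ by $1(z\ge0)-1(y\le z)$ for a fixed $y$. This function is constant on every cell that does not contain $y$, and on such cells the sum and the integral agree. Their total difference is therefore at most $2\|a\|_\infty d(y)$. Here $d(y)$ is the length of the cell containing $y$ or, if there is none, the distance from $y$ to the union of the cells.

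Now put $y=\eta+\varepsilon$ and take expectations. Inside the cells, $d(y)\le n^{-0.9}\min\{1/q(y),n\}$. Moreover, $q(y)\ge\bar F(\varepsilon)$ if $y\ge0$, and $q(y)\ge F(\varepsilon)$ if $y<0$. Since $F(\varepsilon)$ is uniform, this part contributes $O(n^{-0.9}\log n)$. The probability that $y$ lies outside the cells is at most $2n^{-0.8}$, and there $d(y)\le|y|$. By Hölder's inequality, this part contributes $O\{(n^{-0.8})^{15/16}\}=O(n^{-3/4})$. ∎

Applying (A.1) and (A.2) for each value of $X$ gives, for a real function $u$,
$$\begin{aligned}|E_0\hat E_S[u]-Eu(X,Y)|&\le Cn^{-3/4}E\|\partial_yu(X,\cdot)\|_\infty,\\ \operatorname{Var}_0\hat E_S[u]&\le\frac{1+o(1)}N\,E\int\{\partial_yu(X,z)\}^2\rho(z)\,dz.\end{aligned}\tag{A.3}$$
In the proofs of Theorems 3.1 and 3.2, we work on the event of Lemma A.1 for each of the finitely many subsamples.

**Proof of Theorem 3.1.** For later use, suppose that $\tilde\beta$ is computed from $n_1\ge n(\log n)^{-1/3}$ observations, and let $\kappa=\limsup n\kappa_n/n_1$. It is enough to prove that, for large $n$ and all $v$,
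$$E_0\{v^\top(\tilde\beta-\beta)\}^2\le C\|v\|^2/n_1.\tag{A.4}$$
Put $G_k=\mathbf I-2\gamma\hat M_k$ and $\zeta_k=\hat b_k-\hat M_k\beta$. By (2.5),
$$\tilde\beta-\beta=2\gamma\sum_{k=0}^KG_0\cdots G_{k-1}\zeta_k-G_0\cdots G_K\beta.\tag{A.5}$$
The supports of the functions $\chi_k'$ are separated by a fixed positive distance. For large $n$, no cell meets two of them. Conditionally on the inspection times, the symmetric matrices $G_k$ are therefore independent, and $\zeta_k$ is independent of $G_0,\dots,G_{k-1}$.

First we consider $G_k$. Choose $L_0$ so that $\Pr(|\varepsilon|>L_0-B)\le\gamma$ and $\rho(z)+\rho(-z)\le(A+\gamma)z$ for $z\ge L_0$. The first requirement gives $\|E\{XX^\top\chi_k(Y)\}-\mathbf I\|\le\gamma$. Applying (A.3) to $(v^\top x)^2\chi_k(y)$, we obtain
$$\|E_0G_k\|\le1-2\gamma+2\gamma^2+o(1).$$
The second requirement and (2.4) give $\int\chi_k'^2\rho\le(A+\gamma)(1+\gamma)/\gamma$. Summing the variance bound in (A.3) over coordinates and using $\|X\|^2\le n\kappa_n$, we have
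$$E_0\|(\hat M_k-E_0\hat M_k)v\|^2\le\frac{\kappa+o(1)}{1-\gamma}\,\|v\|^2\int\chi_k'^2\rho.$$
Thus $E_0\|G_kv\|^2\le\{r_0^2+o(1)\}\|v\|^2$ uniformly in $k$, where
$$r_0^2=(1-2\gamma+2\gamma^2)^2+4\gamma\kappa(A+\gamma)\frac{1+\gamma}{1-\gamma}.$$
Now $r_0^2e^{2\gamma}=1-2\gamma(1-2A\kappa)+O(\gamma^2)$. For small $\gamma$, there is consequently an $r<e^{-\gamma}$ such that $E_0\|G_kv\|^2\le r^2\|v\|^2$ for all $k$ and all large $n$.

If $\kappa=0$, the second requirement on $L_0$ is unnecessary, because $\int\chi_k'^2\rho\le C$ by (A2). The choice (2.6) then gives $r_0=0.82<e^{-0.1}$.

Next we consider $\zeta_k$. We have $\psi_k'(y)=\chi_k(y)+y\chi_k'(y)-\sigma^2E\chi_k''(y+\xi)$. Also $E|\xi|<\infty$, since $E\varepsilon^4<\infty$ implies $EV^2<\infty$. Hence $\|\psi_k'\|_\infty\le C$ and
$$\|\psi_k'\|_*^2\le C\int|\psi_k'(y)|(1+|y|)\,dy\le CL_k^2.$$
Apply (A.3) to $(v^\top x)\psi_k(y)$ and to $(v^\top x)(\beta^\top x)\chi_k(y)$. These functions have equal expectations by (2.3), and $|\beta^\top X|\le B$. It follows that $E_0(v^\top\zeta_k)^2\le CL_k^2\|v\|^2/n_1$.

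Since $\|\beta\|\le B$, independence and Minkowski's inequality in (A.5) yield
$$\big[E_0\{v^\top(\tilde\beta-\beta)\}^2\big]^{1/2}\le\|v\|\Big\{Cn_1^{-1/2}\sum_{k\ge0}(re^\gamma)^k+Br^{K+1}\Big\}.$$
The series converges and $r^K\le1/n$. This proves (A.4). ∎

The proof of Theorem 3.2 needs the following properties of $a_t$ and $\omega_t$. Put $Q_t(\eta)=E\omega_t(\eta+\varepsilon)$.

**Lemma A.2** *Assume (A1) and (A2). There are bandwidths $b=b_R$ and constants $H=H_R\ge1$, depending only on $F$, $B$, $\mathcal K$ and $R$, such that the following hold for $t,\eta\in[-B,B]$.*

*(a) The norms $\|a_t\|_*$, $\|a_t\|_\infty$, $\|a_t'\|_\infty$, $\|\omega_t'\|_*$ and $\|\omega_t'\|_\infty$ are at most $H$, and $\|a_t-a_\eta\|_*\le H|t-\eta|$.*

*(b) We have $|Q_t(\eta)-j(t)|+|j(\eta)-j(t)|\le CH|\eta-t|$ and*
$$\int a_t(z)\{F(z-t)-F(z-\eta)\}\,dz=(\eta-t)Q_t(\eta).$$

*(c) Suppose that $\kappa_n\to0$, and let $R\to\infty$ so slowly that $H=O\{\log(1/\pi_n)\}$. Then, in probability, $\sup_t|j(t)-\iota(t)|\to0$ and*
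$$\sup_t\frac1N\sum_{i\in S_3}\{\Omega a_t(Z_i)-w(Z_i-t)\}^2(F\bar F)(Z_i-t)\to0.$$

**Proof.** (a) For fixed $R$, the function $w_{R,t}(z)$ is bounded and Lipschitz in $(t,z)$, and it vanishes for $|z|>R+1$. For fixed $R$ and $b$, the bounds on $a_t$ therefore hold for each summand in its definition. We take $H$ large enough to cover these bounds and those on $w_{R,t}$.

The function $\phi$ is smooth and, by infinite divisibility, has no zeros. The functions $\hat a_t$ have a common compact support and uniformly bounded derivatives up to order three. Three integrations by parts in $s$ give
$$|\omega_t'(y)|\le C_{R,b}\int_0^1u(1+u|y|)^{-3}du=\tfrac12C_{R,b}(1+|y|)^{-2}.$$
Here we used $1+u|y|\le(1+B)\{1+|t+u(y-t)|\}$, and $C_{R,b}$ does not involve $h$. This proves (a). Note that $\omega_t$ is real by Hermitian symmetry.

(b) Taking the expectation in the definition of $\omega_t$ cancels $\phi(us)$. Therefore
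$$Q_t(\eta)=\int_0^1Ea_t\{t+u(\eta-t)+\varepsilon\}\,du.$$
The left side of the identity in (b) vanishes at $\eta=t$ and has derivative $Ea_t(\eta+\varepsilon)$. This proves the identity. The inequality follows from $j(t)=Ea_t(t+\varepsilon)$, part (a) and $f\in L^2$.

(c) Put $a_t^0=hw_{R,t}$, so that $Ea_t=\mathcal K_b*a_t^0$. Since $h$ is bounded and Lipschitz,
$$\|a_t^0(\cdot-y)-a_t^0\|_*\le Cc_R|y|(1+|y|)^{1/2},$$
where $c_R\ge1$ depends only on $F$, $B$ and $R$. With $b_R=1/(Rc_R)$, we obtain $\|Ea_t-a_t^0\|_*\le C/R$. For each $t$, we have $E\|a_t-Ea_t\|_*^2\le H^2/n$. A net of spacing $n^{-1/3}$ and part (a) then give $E\sup_t\|a_t-Ea_t\|_*\le CHn^{-1/3}$. As $H=O(\log\log n)$,
$$\sup_t\|a_t-a_t^0\|_*=o_P(1).\tag{A.6}$$
By (A1), the function $wf=w^2F\bar F$ is bounded. Hence $|j(t)-\iota(t)|\le C\|a_t-a_t^0\|_*+C\Pr(|Z|>R)$, which proves the first limit.

For the second limit, note that $(F\bar F)(z-t)\le q(z)$. By (A.2) and (A.6), we may replace $a_t$ by $a_t^0$. On a cell $c$, the function $\Omega a_t^0$ equals $NP_c/N_c$ times an average of $w_{R,t}$ over $c$. So it differs from $w_{R,t}$ by $O(Hn^{-0.01})$ there. The remaining contribution is at most $C$ times the proportion of the $Z_i$ that lie outside the cells or outside $[-R,R]$. This proportion tends to zero in probability. ∎

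**Proof of Theorem 3.2.** Choose $b$ and $R$ as in Lemma A.2. We may assume that the two suprema in Lemma A.2(c) are bounded by a deterministic null sequence, since they depend only on the inspection times. Write $\eta=\beta^\top X$ and $\tau=\tau(X)$.

For $S_1$ and $S_2$ we have $n\kappa_n/n_1\le\pi_n^2\to0$, so (A.4) applies. For almost every $x$, it gives
$$E_0\{\tau(x)-\beta^\top x\}^2+E_0\{(\tilde\beta_2-\beta)^\top x\}^2\le C\pi_n^2.\tag{A.7}$$
The function $\iota$ is positive and continuous on $[-B,B]$. Hence the eigenvalues of $\tilde J$ and of $J=E_X\{j(\eta)XX^\top\}$ are bounded away from zero and infinity, and $\|J-I_n(\beta)\|\to0$.

Put $v=J^{-1}\alpha$, $\tilde v=\tilde J^{-1}\alpha$ and $\Delta=E_X\{(\tilde v^\top X)^2(\tau-\eta)^2\}$. Bessel's inequality gives $\|E_X\{Xu(X)\}\|^2\le E_Xu(X)^2$. Since $\tilde v-v=\tilde J^{-1}(J-\tilde J)v$, Lemma A.2(b) implies
$$\|\tilde v-v\|^2\le CH^2E_X\{(v^\top X)^2(\tau-\eta)^2\}.$$
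By (A.7) and $|\tau-\eta|\le2B$,
$$E_0\|\tilde v-v\|^2+E_0\Delta\le CH^2\pi_n^2.\tag{A.8}$$

Define
$$U=E_X\{X(\eta-\tau)Q_\tau(\eta)\},\qquad V_0=E_X\{X(\tilde\beta_2^\top X-\tau)Q_\tau(\eta)\},$$
and $M=E_X\{Q_\tau(\eta)XX^\top\}$. Then $U-V_0=-M(\tilde\beta_2-\beta)$. From (2.7) we obtain the exact decomposition
$$\alpha^\top(\hat\beta-\beta)=\tilde v^\top(\hat U-U)-\tilde v^\top(\hat V-V_0)+\tilde v^\top(\tilde J-M)(\tilde\beta_2-\beta)=:T_{n1}-T_{n2}+T_{n3}.$$

Consider $T_{n3}$ first. The vector $(\tilde J-M)\tilde v$ is conditionally independent of $\tilde\beta_2$. Its squared norm is at most $CH^2\Delta$, by Bessel's inequality and Lemma A.2(b). Thus (A.4) and (A.8) give
$$nE_0T_{n3}^2\le CH^2\pi_n^{-1}E_0\Delta\le CH^4\pi_n\to0.$$

For $T_{n2}$, condition also on $S_1$ and $S_2$, and apply (A.3) with Lemma A.2(a). Then use (A.7), (A.8) and the conditional independence of $\tilde v$ and $\tilde\beta_2$. We obtain
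$$nE_0T_{n2}^2\le CH^2E_0E_X\{(\tilde v^\top X)^2(\tilde\beta_2^\top X-\tau)^2\}\le CH^4\pi_n^2\to0.$$

For $T_{n1}$, condition also on $S_1$. Apply (A.1) at both $\tau$ and $\eta$, and use Lemma A.2(b). The conditional mean of $T_{n1}$ is then $O(Hn^{-3/4})$. With $\eta_i=\beta^\top X_i$ and $\tau_i=\tau(X_i)$, put
$$\hat D_i(t)=\Omega a_t(Z_i)\{F(Z_i-t)-\delta_i\},\qquad D_i=w(Z_i-\eta_i)\{F(Z_i-\eta_i)-\delta_i\}.$$
The score $X_iD_i$ has conditional mean zero. The difference $\tilde v^\top X_i\hat D_i(\tau_i)-v^\top X_iD_i$ equals
$$(\tilde v-v)^\top X_i\hat D_i(\tau_i)+v^\top X_i\{\hat D_i(\tau_i)-\hat D_i(\eta_i)\}+v^\top X_i\{\hat D_i(\eta_i)-D_i\}.$$
For $|t|\le B$, we have
$$E[\{F(Z-t)-\delta\}^2\mid X,Z]\le2q(Z),\qquad \{F(z-t)-F(z-\eta)\}^2\le C|t-\eta|\,q(z).$$
Use these bounds with (A.2) and Lemma A.2 for each value of $X$. Averaged over $i\in S_3$, the conditional second moments of the three terms are at most
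$$CH^2\|\tilde v-v\|^2,\qquad CH^2E_X\{(v^\top X)^2|\tau-\eta|\},\qquad o(1),$$
respectively. By (A.7) and (A.8), all three tend to zero in mean. The summands are conditionally independent, $N/n\to1$ and $\|J-I_n(\beta)\|\to0$. Therefore
$$\sqrt n\,\alpha^\top(\hat\beta-\beta)=N^{-1/2}\sum_{i\in S_3}\alpha^\top I_n^{-1}(\beta)X_iD_i+o_P(1).$$

Unconditionally, the summands on the right are i.i.d. with mean zero and variance $\alpha^\top I_n^{-1}(\beta)\alpha\asymp1$. By (A1), $E(D_i^4\mid X_i)\le\sup w^4F\bar F<\infty$. Their fourth moments are thus at most $Cn\kappa_n=o(N)$. Lyapunov's theorem shows that every standardized contrast is asymptotically standard normal, which is (3.1).

For part (2), use (A.4) in the original coordinates. By Chebyshev's inequality, the probability that some coefficient in $\mathcal C$ is estimated with error at least $\lambda_n$ is at most $Cd_n/(n\lambda_n^2)+o(1)\to0$. Outside this event, the selection is correct and the refitted estimator equals (2.7) computed in the true reduced model. Deleting covariates cannot increase $X^\top\Sigma_n^{-1}X$, so part (1) applies to that model. ∎

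The proof of Theorem 3.3 reduces the problem to one with incidental parameters (Neyman and Scott, 1948). It uses the duality between unbiased estimation and mixtures (Barankin, 1949; Polyanskiy and Wu, 2019).

Let $P_\mu$ be the law of $(Z,\delta)$ when $Y=\mu+\varepsilon$. Fix a real $\mu_0$ and $m>0$, and put $l_\mu=dP_\mu/dP_{\mu_0}$. Let $E_*$ refer to a Poisson process with intensity $mP_{\mu_0}$. The likelihood ratio for the intensity $mP_\mu$ is $\Lambda_\mu=\prod l_\mu$, where the product is over the points of the process.

The normal and logistic distribution functions are holomorphic in the strip $|\operatorname{Im}z|<1$. There they satisfy $|F(z)|\le2F(\operatorname{Re}z)$ and $|\bar F(z)|\le2\bar F(\operatorname{Re}z)$. Thus $\Lambda_\mu$ is defined for $\mu$ in this strip, and
$$E_*|\Lambda_\mu|^2=e^{mk(\mu)},\qquad k(\mu)=\int h(z)\frac{|F(z-\mu)-F(z-\mu_0)|^2}{(F\bar F)(z-\mu_0)}\,dz.\tag{A.9}$$
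For both distributions, the fraction is bounded in $z$, locally uniformly in $\mu$. Since $\Lambda_\mu$ is pointwise holomorphic and locally bounded in $L^2$, it is holomorphic as a map into $L^2$.

**Lemma A.3** *Let $F$ be standard normal or standard logistic, and let $\mu_0=g(B)$. Suppose that $g$ is the identity and $m<2A_+$, or that $g=\exp$. For every $\theta>0$, there is a finitely supported signed measure $\nu$ on $[-B,B]$ such that*
$$\int d\nu=0,\qquad \int\eta\,d\nu(\eta)=1,\qquad E_*\Big\{\int\Lambda_{g(\eta)}\,d\nu(\eta)\Big\}^2\le\theta^2.$$

**Proof.** Suppose not. Then, for finitely supported $\nu$ of total mass zero, the map $\int\Lambda_{g(\eta)}d\nu\mapsto\int\eta\,d\nu$ is a well-defined bounded linear functional on a subspace of $L^2$. By the Riesz theorem, some $T\in L^2$ satisfies
$$E_*\{T(\Lambda_{g(\eta)}-1)\}=\eta-B,\qquad |\eta|\le B.$$
The function $\Psi(\mu)=E_*\{T(\Lambda_\mu-1)\}$ is analytic on the whole real line. If $g=\exp$, then $\Psi(\mu)=\log\mu-B$ for all $\mu>0$. This contradicts continuity at zero.

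If $g$ is the identity, then $\Psi(\mu)=\mu-B$ for all real $\mu$. By (A.9),
$$(\mu-B)^2\le e^{mk(\mu)}E_*T^2.\tag{A.10}$$
Choose $A'\in(m/2,A_+)$ and $z_*>0$ such that $\rho(z)\ge A'z$ for $z\ge z_*$. For $\mu\ge B$,
$$0\le F(z-B)-F(z-\mu)\le F(z-B)\bar F(z-\mu).$$
Hence, as $\mu\to\infty$,
$$k(\mu)\le\int\frac{h(z)\bar F(z-\mu)^2}{\bar F(z-B)}\,dz\le\frac1{\bar F(z_*-B)}+\int_{z_*}^{2\mu}\frac{dz}{A'z}+\int_{2\mu}^\infty\frac{\bar F(z/2)}{A'z}\,dz=\frac{\log\mu}{A'}+O(1).$$
The right side of (A.10) is therefore $O(\mu^{m/A'})=o(\mu^2)$, which is a contradiction. ∎

**Proof of Theorem 3.3.** Write $p=p_n$ and $\eta_j=\beta^\top x_j$. The vector $(\eta_1,\dots,\eta_p)$ ranges over all of $[-B,B]^p$, and $\beta_1=p^{-1}\sum_j\eta_j$.

(1) Take $\beta=\eta x_1/p$, $\alpha=x_1/\sqrt p$, $m=1/\kappa$ and $\mu_0=0$. The vector $\alpha$ is an eigenvector of $I_n(\beta)$ with eigenvalue $\iota(\eta)$. If (3.1) holds, then $T_n=x_1^\top\hat\beta$ converges in distribution to $N(\eta,\{m\iota(\eta)\}^{-1})$ for each $|\eta|\le B$.

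Under $\eta=0$, the observations with $X=x_1$ converge to a Poisson process with intensity $mP_0$. The likelihood ratio of the whole sample is the product of $l_\eta$ over these observations. Along a subsequence, $T_n$ converges jointly with them to a variable $T$. Le Cam's third lemma gives $E_*(T\Lambda_\eta)=\eta$.

Differentiating at zero gives $E_*(T\dot\Lambda_0)=1$, where $\dot\Lambda_0$ is the sum of the scores of the points. Since $E_*T^2=1/\{m\iota(0)\}$ and $E_*\dot\Lambda_0^2=m\iota(0)$, equality holds in the Cauchy–Schwarz inequality. So $T$ is a multiple of $\dot\Lambda_0$. But $\dot\Lambda_0=0$ with probability at least $e^{-m}$, whereas $T$ is normal. This is a contradiction.

(2) For the identity link, reflection allows us to assume $2\kappa A_+>1$, and we choose $m\in(1/\kappa,2A_+)$. For $g=\exp$, choose any $m>1/\kappa$. A sample of Poisson size with mean $mp$ contains at least $n$ observations with probability tending to one. It therefore suffices to prove the bound for this sample. It consists of $p$ independent Poisson processes with intensities $mP_{g(\eta_j)}$.

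Take $\nu$ from Lemma A.3. Let $\Pi_0$ be the equal mixture of the point mass at $B$ and the probability measure proportional to $|\nu|$. For large $p$, the measure $\Pi_1=\Pi_0+\nu/\sqrt{\theta p}$ is also a probability measure. Draw the $\eta_j$ independently, either all from $\Pi_0$ or all from $\Pi_1$.

Since $\int\Lambda_{g(\eta)}d\Pi_0\ge1/2$, the chi-square divergence between the two mixture laws of one process is at most $2\theta/p$. For the whole sample it is at most $e^{2\theta}-1$. The two prior means of $\beta_1$ differ by $(\theta p)^{-1/2}$. Under either prior, $\beta_1$ lies within $(\theta p)^{-1/2}/4$ of its mean with probability at least $1-16B^2\theta$. Given an estimator $T$, consider the test that selects the prior mean nearest to $T$. It yields
$$\sup_\beta\Pr\Big\{|T-\beta_1|\ge\frac1{4\sqrt{\theta p}}\Big\}\ge\frac12-\frac12(e^{2\theta}-1)^{1/2}-16B^2\theta.$$
Letting $n\to\infty$ and then $\theta\to0$ proves (3.2).

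(3) For each positive integer $l$, part (2) applies with $n=lp$. Choose a power of two $p$ so large that the minimax probability in (3.2), with $L=l$, is at least $1/2-1/l$. Choosing these values of $p$ increasing in $l$ gives the required sequence. ∎
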